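# UNMODIFIED GRADIENT SAMPLING ALMOST SURELY AVOIDS THE NONMINIMIZING STATIONARY POINTS OF GENERIC PIECEWISE AFFINE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient sampling is known to approach Clarke stationary points, which may admit directions of descent. We study the method with its standard backtracking line search, with no differentiability test and no perturbation, on piecewise affine functions written with nested absolute values. For almost every choice of the constant terms and the linear term in this representation, and almost every starting point, with probability one either the function values tend to $-\infty$ or the iterates converge R-linearly to a local minimizer. With at most two levels of nesting, it suffices that the kinks be linearly independent and the stationary points finite in number. In particular, on Nesterov's piecewise affine Chebyshev–Rosenbrock function the method converges almost surely to the global minimizer from almost every starting point. This answers, for gradient sampling in exact arithmetic, a question of Gürbüzbalaban and Overton.

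**Key words.** nonsmooth optimization, gradient sampling, local minimizers, differentiability test, abs-normal form

**AMS subject classifications.** 65K10, 90C26

## 1. Introduction

The gradient sampling (GS) method of Burke, Lewis and Overton [3] minimizes a nonsmooth function using only its values and its gradients at points of differentiability. Its convergence theory, sharpened by Kiwiel [13] and surveyed in [2], says that cluster points are almost surely Clarke stationary. For a function that is not Clarke regular this is a weak conclusion, because the function may decrease at a linear rate from such a point.

The best known example is due to Nesterov. Gürbüzbalaban and Overton [10] proved that it has $2^{n-1}$ Clarke stationary points, only one of which is a local minimizer. They observed that nonsmooth algorithms, started at many points, come close to all of them. They left open whether the nonminimizing ones are really points of attraction.

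Earlier ways of excluding such points rely on added noise, added steps, or access to the structure of the function. The subgradient method with noise converges only to local minimizers of generic definable functions that are weakly convex [1] or Clarke regular [5]. Without regularity it can be attracted to nonminimizers [14], and the outcome depends on the kind of noise [15]. A random exploration step can be appended to any method to obtain directional stationarity [6]. The active signature method [9] finds local minimizers of piecewise affine functions from their algebraic representation.

Helou, Santos and Simões [11] discuss two difficulties of GS: the differentiability test required by the theory, and the occurrence of tiny steps. They treat the first by a random perturbation of the direction and the second by a nonmonotone line search. We ask what their model algorithm does, in the Euclidean metric, when the test is deleted and neither remedy is used.

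We answer this for piecewise affine functions that satisfy the linear independence kink qualification of Griewank and Walther [8], which holds for almost all constant terms. We assume in addition either that the linear term avoids a null set, or that the nesting depth is at most two and there are finitely many stationary points. Then, from almost every starting point, the method almost surely converges to a local minimizer or drives the function to $-\infty$ (Theorem 3.1). The second alternative covers Nesterov's function.

The obstacle is that sampling provides no continuous noise here. There are only finitely many search directions, and the step sizes lie on a fixed geometric grid. We show that near a nonminimizing stationary point there is a wall beyond which a single iteration can escape. The line search, however, may approach this wall forever without crossing it. Whether it does depends on the digits of the distance to the wall, as in a greedy expansion of a real number. We follow intervals of starting points through the algorithm and prove that those which converge to the point form a null set. The weighted count of intervals that we use is in the spirit of the growth lemmas for billiards [4].

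Section 2 describes the functions and the algorithm. Section 3 proves the main theorem, Section 4 applies it to Nesterov's function, and Section 5 discusses its limits. We use the following notation:

- $\operatorname{co}$ is the convex hull, and $\mathcal B(x,r)$ is the closed Euclidean ball;
- $\overline\partial f$ is the Clarke subdifferential, and $x$ is *stationary* if $0\in\overline\partial f(x)$;
- $|I|$ is the length of an interval, and $\gamma^{\mathbb Z}$ is the set of integer powers of $\gamma$;
- the *upper density* of $J\subset\mathbb N$ is $\limsup_k \#(J\cap[0,k))/k$;
- $K$ denotes a constant that depends only on $f$ and the parameters of the algorithm, and may change from line to line.

## 2. Basic Concepts

We minimize over $\mathbb R^n$ a function in *abs-normal form*,

$$f(x)=v^Tx+\sum_{i=1}^s w_i|z_i(x)|,\qquad z_i(x)=c_i+Z_ix+\sum_{j<i}L_{ij}|z_j(x)|. \tag{2.1}$$

Here $Z_i$ is the $i$th row of a matrix $Z$, and $L$ is strictly lower triangular. Up to an additive constant, every continuous piecewise affine function can be written in this way [7].

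**Definition 2.1 (LIKQ, depth).** *The representation (2.1) satisfies the linear independence kink qualification (LIKQ) if, for every $x$, the rows of $(I-L\Sigma)^{-1}Z$ indexed by $\{i: z_i(x)=0\}$ are linearly independent, where $\Sigma=\operatorname{diag}(\operatorname{sign}z_i(x))$. It has depth at most two if, for every $i$, the $i$th row or the $i$th column of $L$ vanishes.*

Fix a finite family $\mathcal H$ of hyperplanes, independent of $v$, such that every $z_i$ is affine and does not change sign on each *cell*. A cell is the closure of a component of the complement of these hyperplanes. Let $\Gamma$ be the finite set of gradients of $f$ on the cells. Then $\overline\partial f(x)$ is the convex hull of the gradients on the cells containing $x$. Let $\Lambda$ be a Lipschitz constant of $f$.

**Lemma 2.1.** *Fix $Z$, $L$ and $w$. LIKQ holds for almost every $c$. For each $c$ and almost every $v$, the function $f$ has finitely many stationary points.*

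*Proof.* At a point with sign matrix $\Sigma$ we have $z=(I-L\Sigma)^{-1}(c+Zx)$. A dependence among the rows in Definition 2.1 thus forces $c$ into a hyperplane determined by $\Sigma$, and there are finitely many $\Sigma$.

On a relatively open face of positive dimension of a cell, $\overline\partial f$ is a fixed polytope with empty interior, translated by $v$. It contains $0$ only for a null set of $v$. For the other $v$, only vertices can be stationary. □

The following is the model algorithm of [11] with $H_k=I$ and the differentiability test removed.

**Algorithm 2.1 (Gradient sampling).**

- **Step 0.** Choose $x_0$, $m\ge n+1$, $\epsilon_0,\nu_0,\vartheta>0$ and $\theta_\epsilon,\theta_\nu,\beta,\gamma\in(0,1)$. Choose once and for all $d(g)=-g$ or $d(g)=-\vartheta g/\|g\|$. Set $k=0$.
- **Step 1.** Draw independent *offsets* $U_{k1},\dots,U_{km}$ uniformly from $\mathcal B(0,1)$, and set $x_{ki}=x_k+\epsilon_kU_{ki}$.
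- **Step 2.** Let $g_k$ be the element of least norm in $\operatorname{co}\{\nabla f(x_k),\nabla f(x_{k1}),\dots,\nabla f(x_{km})\}$.
- **Step 3.** If $\|g_k\|<\nu_k$, make a *reduction*: set $(x_{k+1},\epsilon_{k+1},\nu_{k+1})=(x_k,\theta_\epsilon\epsilon_k,\theta_\nu\nu_k)$ and go to Step 5.
- **Step 4.** Set $d_k=d(g_k)$ and find the largest $t_k\in\{1,\gamma,\gamma^2,\dots\}$ that passes the test
$$f(x_k+t_kd_k)\le f(x_k)+\beta t_kg_k^Td_k.$$
Set $(x_{k+1},\epsilon_{k+1},\nu_{k+1})=(x_k+t_kd_k,\epsilon_k,\nu_k)$.
- **Step 5.** Increase $k$ by one and return to Step 1.

For nonempty $A\subset\Gamma$, let $g(A)$ be the element of least norm in $\operatorname{co}A$. Let $\mu>0$ be a lower bound for the nonzero values of $\|g(A)\|$. If $g=g(A)\neq0$ and $d=d(g)$, then

$$a^Td\le g^Td<0\quad\text{for all }a\in A. \tag{2.2}$$

Every iteration satisfies

$$f(x_k)-f(x_{k+1})\ge\beta\mu\|x_{k+1}-x_k\|. \tag{2.3}$$

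Let $\mathcal X$ be the set of points that stay off the hyperplanes of $\mathcal H$ after the addition of any finite sum, possibly empty, of vectors $t\,d(g(A))$ with $t\in\gamma^{\mathbb Z}$. Its complement is a countable union of hyperplanes. If $x_0\in\mathcal X$, all iterates lie in $\mathcal X$, so the differentiability test would never fail. From now on all starting points belong to $\mathcal X$.

**Lemma 2.2.** *There is $p>0$ with the following property. Suppose that $A\subset\Gamma$ contains $\nabla f(x_k)$, and that each element of $A$ is the gradient on a cell meeting $\mathcal B(x_k,\epsilon_k/2)$. Then $g_k=g(A)$ with conditional probability at least $p$.*

*Proof.* A cell has nonempty interior and is the sum of a polytope and a cone. Hence it fills at least a fixed fraction of any ball of radius at most $\epsilon_0$ centered in it. Each cell in question therefore fills at least a fixed fraction of the sampling ball.

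By Carathéodory's theorem, $g(A)$ is a convex combination of at most $n+1$ elements of $A$. It suffices that the samples produce these elements and no others. □

**Lemma 2.3.** *Almost surely, either $f(x_k)\to-\infty$, or $\epsilon_k,\nu_k\to0$ and $x_k$ converges to a stationary point.*

*Proof.* If $f(x_k)$ is bounded below, (2.3) gives $x_k\to\bar x$ for some $\bar x$. Let $A_k$ consist of the gradients on the cells meeting $\mathcal B(x_k,\epsilon_k/2)$. By Lemma 2.2, almost surely $g_k=g(A_k)$ infinitely often. By (2.2), each such iteration is a reduction or a step of length at least $\min\{\|d_k\|,\gamma\epsilon_k/2\}$. So there are infinitely many reductions. Once $\nu_k\le\mu$ they require $g_k=0$, whence $0\in\overline\partial f(\bar x)$. □

## 3. Avoiding Nonminimizing Stationary Points

Fix an isolated stationary point, and translate so that it is $0$ and $f(0)=0$. On a ball around $0$ the cells coincide with cones, and $f$ coincides with a positively homogeneous piecewise linear function $h$. The only stationary point of $h$ is $0$. Let $\Gamma_0$ be the set of gradients of $h$.

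We call a point, step or radius *small* if it is below a fixed threshold, chosen so that all points occurring in the arguments lie in this ball. On a run that converges to $0$, (2.3) gives

$$\beta\mu\|x_k\|\le f(x_k)\le\Lambda\|x_k\|. \tag{3.1}$$

### 3.1. Opportunities to Escape

A *move* from $x\in\mathcal X$ consists of choosing $A\subset\Gamma_0$ with $\nabla f(x)\in A$ and $g(A)\ne0$, and executing Step 4 with $g(A)$. Let $\mathcal E_N$ be the set of points of $\mathcal X$ from which some sequence of at most $N$ moves reaches $\{f<0\}$. By (2.3), the points visited before this happens have norm at most $(1+\Lambda/(\beta\mu))\|x\|$.

Write $A(x,r)$ for the set of gradients on the cells meeting $\mathcal B(x,r)$.

**Lemma 3.1.** *There is $K_2$ such that, for small $x\in\mathcal X$ and small $r>0$, the cells meeting $\mathcal B(x,r)$ have a common point $x'$ with $\|x'-x\|\le K_2r$. If $x'\ne0$, then $g(A(x,r))\neq0$, and the corresponding move has length at least $\gamma r$.*

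*Proof.* These cells are polyhedral cones. By Hoffman's error bound [12], the distance from $x$ to their intersection is at most a constant times the largest distance to one of them. If $x'\ne0$, then $\operatorname{co}A(x,r)\subset\overline\partial h(x')$ does not contain $0$. By (2.2), every step of length at most $r$ passes the test. □

Put $K_0=\Lambda K_2/(\beta\mu\theta_\epsilon)$. Call a state $(x,\epsilon,\nu)$ *near* if $\epsilon$ is small, $\nu\le\mu$ and $\|x\|\le K_0\epsilon$.

**Lemma 3.2.** *There is $\chi\in(0,1)$, independent of $x_0$, such that almost every run converging to $0$ has the following properties.*

*i) All sufficiently late states are near.*

*ii) $\|x_k\|\le e^{-\chi k}$ for all large $k$.*

*iii) For every $N$, the set $\{k:x_k\in\mathcal E_N\}$ has density zero.*

*Proof.* At a late reduction $g_k=0$, so Lemma 3.1 gives $\|x_k\|\le K_2\epsilon_k$. By (3.1) and monotonicity, $\|x_j\|\le K_0\epsilon_j$ from then up to the next reduction. This proves i).

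At a near state put $r=\|x_k\|/(2\max\{K_0,K_2\})$, and call the iteration a *success* if $g_k=g(A(x_k,r))$. Count iterations at other states as successes too. By Lemma 2.2, each iteration is a success with conditional probability at least $p$. The strong law for martingales with bounded increments shows that successes have lower density at least $p$. By Lemma 3.1, (2.3) and (3.1), a late success multiplies $f(x_k)$ by at most a fixed factor below one. This proves ii).

Call a near state *central* if $(1+\Lambda/(\beta\mu))\|x\|\le\epsilon/2$. Late successes do not change $\epsilon$, so there is a constant $J$ such that $J$ consecutive late successes end in a central state.

From a central state, any prescribed moves are followed with probability at least $p$ each until $f<0$, by Lemma 2.2. A central state with $x\in\mathcal E_{N'}$ therefore fails to converge to $0$ with probability at least $p^{N'}$. By Lévy's zero–one law, the conditional probability of this failure tends to zero on almost every run converging to $0$. Hence late central iterates lie outside $\mathcal E_{N'}$, for every fixed $N'$.

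If $x_k\in\mathcal E_N$, then $x_{k-M},\dots,x_k\in\mathcal E_{N+M}$. For large $k$, the preceding $M$ iterations thus contain no $J$ consecutive successes. The conditional probability of such a block is at most $(1-p^J)^{\lfloor M/J\rfloor}$. The strong law, applied in each residue class modulo $M$, bounds the upper density in iii) by this number. Let $M\to\infty$. □

### 3.2. The Wall

In this subsection LIKQ holds and $0$ is not a local minimizer. We use the vanishing $z_i$ as coordinates, as in [8].

**Lemma 3.3.** *There are vectors $\zeta,u$ and a positively homogeneous piecewise linear function $\rho$, vanishing only on hyperplanes of $\mathcal H$, such that:*

*a) $\rho(x+S\zeta)=\rho(x)+S$ for all $x$ and $S$;*

*b) $h(x+S\zeta)=h(x)+Sh(\zeta)$ whenever $\rho(x)\ge0$ and $\rho(x)+S\ge0$;*

*c) $\nabla h(x)^Tu=h(u)<0$ at points of differentiability with $\rho(x)<0$;*

*d) $0$ is not a convex combination of gradients of $h$ on $\{\rho>0\}$.*

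*If the depth is at most two, then $\rho$ is linear or $h(\zeta)<0$.*

*Proof.* Eliminate the $z_i$ that do not vanish at $0$. Near $0$ the others satisfy $\hat z=\hat Zx+\hat L|\hat z|$, where $\hat L$ is strictly lower triangular and $\hat Z$ has independent rows. Moreover, $h$ is a linear function of $x$ and $|\hat z|$.

The subdifferential of $h$ is constant along the kernel of $\hat Z$. Since $0$ is an isolated stationary point, $\hat Z$ is invertible. Let $e_i$ be the coordinate vectors and put $\zeta_i^\pm=\hat Z^{-1}(\pm e_i-\hat Le_i)$. In terms of the positive and negative parts $\hat z_i^\pm\geq 0$,

$$x=\sum_i(\hat z_i^+\zeta_i^++\hat z_i^-\zeta_i^-),\qquad h(x)=\sum_i\big(\hat z_i^+h(\zeta_i^+)+\hat z_i^-h(\zeta_i^-)\big).$$

As $h$ takes negative values, we may assume that $h(\zeta_i^-)<0$ for some $i$, after replacing $\hat z_i$ by $-\hat z_i$ if necessary. Set $\rho=\hat z_i$, $\zeta=\zeta_i^+$ and $u=\zeta_i^-$.

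Translation by $S\zeta$ leaves $\hat z_j$ unchanged for $j<i$ and adds $S$ to $\hat z_i$. This gives a), and shows that $\rho$ cannot vanish in the interior of a cell. The displayed formulas give b) and c). By b) and homogeneity, every gradient on $\{\rho>0\}$ belongs to $\overline\partial h(\zeta)$, which gives d).

If the row of $L$ corresponding to $\hat z_i$ vanishes, then $\rho$ is linear. If the column vanishes, then $u=-\zeta$, so the gradients on $\{\rho<0\}$ have positive inner product with $\zeta$. Those on $\{\rho>0\}$ have inner product $h(\zeta)$. Since $0$ is stationary, d) forces $h(\zeta)<0$. □

We call $\{\rho=0\}$ the *wall*. The interpolation argument in the next proof comes from the max–min representation of piecewise linear functions [16].

**Lemma 3.4.** *Let $u$ be any fixed vector with $h(u)<0$. Every small $x\in\mathcal X$ with $\nabla h(x)^Tu<0$ belongs to $\mathcal E_1$. In particular, so does every small $x\in\mathcal X$ with $\rho(x)<0$.*

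*Proof.* Let $A=\{a\in\Gamma_0:a^Tu<0\}$. Then $g=g(A)\ne0$; put $d=d(g)$. The piecewise affine function

$$\psi(t)=h((1-t)u+td)-(1-t)h(u)-th(d)$$

vanishes at $0$ and $1$. So it has a zero $t_0\in[0,1]$ lying on a linear piece of slope $\sigma\ge0$. Choose $b\in\Gamma_0$ such that $h(y)=b^Ty$ on a nontrivial part of this piece. Then

$$b^Tu-h(u)=-\sigma t_0\le0,\qquad b^Td-h(d)=\sigma(1-t_0)\ge0.$$

Thus $b\in A$, and $h(d)\le g^Td$ by (2.2). It follows that $h(x+td)\le tg^Td+\Lambda\|x\|$. A fixed small $t\in\gamma^{\mathbb Z}$ therefore passes the test for all small $x$, and the move ends in $\{f<0\}$. □

We next consider families of points $X+S\zeta$ with $S$ in an interval. We only use lines that meet $\mathcal X$. All but countably many points of such a line belong to $\mathcal X$, and we ignore countable sets of $S$.

**Lemma 3.5.** *There is $K_1\ge1$ with the following property. Apply to the points $X+S\zeta$, $S\in I$, either a move with a fixed $g$, or an iteration with fixed $\epsilon$, $\nu$ and offsets. Then $I$ splits into intervals $I_i$ with*

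$$\sum_i\sqrt{|I_i|/|I|}\le K_1,$$

*on each of which the outcome is constant and every trial point stays in the interior of one cell.*

*Proof.* Cut $I$ wherever the current point, a sample point or a trial point lies on a hyperplane of $\mathcal H$. Cut it also wherever the test holds with equality for some possible $g$ and some pair of affine pieces of $f$. Each such equation is either independent of $S$, and is then ignored, or has the form $S=\alpha+\alpha'\gamma^j$. So the cuts lie in a bounded number of geometric sequences and their limits.

Rescale $I$ to unit length. Such a sequence has at most $K(l+1)$ terms in $I$ that are pairwise $2^{-l}$ apart. Hence at most $K(l+1)$ of the intervals are longer than $2^{-l}$. Summing over $l$ proves the bound. □

Let $g_*\ne0$ be the element of least norm in the convex hull of the gradients on $\{\rho>0\}$, and let $d_*=d(g_*)$. For $\rho(x)>0$, let $R(x)\in(0,\infty]$ be the first time at which $x+td_*$ meets the wall. By (2.2),

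$$h(x+td_*)\le h(x)+\min\{t,R(x)\}\,g_*^Td_*+\Lambda\|d_*\|\max\{t-R(x),0\}.$$

So there is $\kappa_0\in(0,1-\gamma)$ such that

$$\text{every small } t\le R(x)/(1-\kappa_0)\text{ passes the test along }d_*. \tag{3.2}$$

This has two consequences for small $x$. First, $x\in\mathcal E_1$ if $R(x)$ exceeds a suitable constant times $\|x\|$. Second, the move along $d_*$ goes beyond time $R(x)$ if $R(x)$ lies in one of the *windows* $((1-\kappa_0)\gamma^j,\gamma^j)$.

**Lemma 3.6.** *For every $\delta>0$ there are $N\ge2$ and $\kappa>0$ with the following property. Suppose that $r$ is small, $|I|\ge\delta r$, and $X+S\zeta\in\mathcal B(0,r)\cap\{\rho>0\}$ for $S\in I$. Then $X+S\zeta\in\mathcal E_N$ on a subinterval of length $\kappa|I|$.*

*Proof.* We have $\rho(X+S\zeta+td_*)=S+\rho(X+td_*)$. The last term is piecewise affine in $t$, with a bounded number of pieces and with slopes in a fixed finite set. After shrinking $I$ by a bounded factor, no breakpoint is a zero for any $S\in I$. The positive zeros are then affine functions $R_1(S)<\dots<R_l(S)$. Here $l$ is bounded, and the slopes are bounded away from zero and infinity in modulus.

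We use induction on $l$. If $l=0$, or if $R_1$ exceeds a suitable multiple of $r$ throughout $I$, all the points are in $\mathcal E_1$. Otherwise $R_1\le Kr$ on $I$.

Move repeatedly along $d_*$. By (3.2), as long as the first zero is not passed, the remaining time $R$ avoids the windows and is replaced by $R-\lfloor R\rfloor$. Here $\lfloor R\rfloor$ is the largest power of $\gamma$ not exceeding $R$.

The windows cover a fraction at least $\gamma\kappa_0$ of any interval $(0,\ell]$. The map $R\mapsto R-\lfloor R\rfloor$ translates each remaining component onto an interval starting at $0$. By induction, the values in $(0,\ell]$ that survive $N'$ moves have measure at most $(1-\gamma\kappa_0)^{N'}\ell$. So, for some $N'$ depending only on $\delta$, at least half of $I$ passes the first zero within $N'$ moves.

Apply Lemma 3.5 to each of these moves, stopping when the zero is passed. The relative lengths of the resulting intervals have square roots summing to at most $K_1^{N'}$. Hence one interval that passes the zero has length at least $|I|/(4K_1^{2N'})$.

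If its last step is longer than a suitable multiple of $r$, it ends in $\{f<0\}$ by (2.3). Otherwise it is translated to a segment in $\mathcal B(0,Kr)$ on which $\rho$ has constant sign. If $\rho<0$ there, use Lemma 3.4. If $\rho>0$, fewer zeros lie ahead and the induction hypothesis applies. □

### 3.3. Steps That Barely Pass the Test

This subsection is needed only for depth greater than two. Call the step of iteration $k$ *$\eta$-borderline* if its *slack* satisfies

$$f(x_k)+\beta t_kg_k^Td_k-f(x_{k+1})\le\eta t_k.$$

For nonempty $A\subset\Gamma$, let $P_A$ be the orthogonal projector onto the orthogonal complement of $A-A$. Put $g_A=P_Aa$, which is the same for all $a\in A$, and $d_A=d(g_A)$ when $g_A\neq0$. Every $g(A')$ equals $g_A$ for a minimal subset $A\subset A'$ whose convex hull contains it.

Changing $v$ translates $\Gamma$ and leaves the differences of its elements unchanged. We can thus regard $g_A$ and $d_A$ as functions of $v$, with $P_A$ fixed.

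**Definition 3.1 (Nonresonance).** *The vector $v$ is nonresonant if*

$$q\,(b-\beta g_A)^Td_A+\sum_{j=1}^l q_j\,y^Td_{A_j}\ne0 \tag{3.3}$$

*whenever $q\ne0$, or some $A_j$ satisfies $P_{A_j}y\ne0$ and $\operatorname{rank}P_{A_j}\ge2$. Here $l\ge0$, $b\in\Gamma$, $y\in\Gamma-\Gamma$ and $q_j\in\gamma^{\mathbb Z}$. The number $q$ is a difference of two elements of $\gamma^{\mathbb Z}\cup\{0\}$, and $A,A_j$ are any subsets of $\Gamma$ whose directions are defined.*

**Lemma 3.7.** *Almost every $v$ is nonresonant.*

*Proof.* There are countably many expressions (3.3), so fix one. In the normalized method, a direction whose projector has rank one takes only two values. Consider each choice of these values separately. The expression is then real analytic in $v$ outside finitely many affine subspaces of codimension at least two. Their complement is connected, so it suffices to show that the expression is not identically zero.

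If $q\ne0$, take $a\in A$ and write

$$(b-\beta g_A)^Td_A=(b-a)^Td_A+(1-\beta)g_A^Td_A.$$

Along a generic ray $v\to\infty$, the last term grows faster than all other terms of (3.3).

If $q=0$, differentiate with respect to $v$ in the direction $y$. Write $P=P_{A_j}$ and $g=g_{A_j}$. In the two versions of the method, the derivative of $y^Td_{A_j}$ is, respectively,

$$-\|Py\|^2\qquad\text{and}\qquad-\frac{\vartheta}{\|g\|}\Big(\|Py\|^2-\frac{(g^TPy)^2}{\|g\|^2}\Big).$$

It is never positive. It is negative for almost every $v$ if $Py\ne0$ and $\operatorname{rank}P\ge2$. □

**Lemma 3.8.** *Let $v$ be nonresonant. For every $\delta>0$ there is $\eta>0$, independent of $x_0$, such that the $\eta$-borderline steps have upper density less than $\delta$ on almost every run converging to $0$.*

*Proof.* For a late step put $b=\nabla h(x_{k+1})$, $y=\nabla h(x_k)-b$ and $C=(b-\beta g_k)^Td_k$. The slack equals $y^Tx_k-t_kC$. There are finitely many pairs $(y,C)$, and $C\ne0$ by (3.3). Fix one pair and take $\eta<|C|/2$. The case $y=0$ then gives no borderline step, so assume $y\neq0$.

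Call iteration $k$ *critical at level* $t\in\gamma^{\mathbb Z}$ if its state is near and $|y^Tx_k-tC|\le\eta t$. For small $\eta$ the level is unique. Criticality is known before the samples are drawn. It suffices to show that critical iterations have small upper density.

At a critical iteration $t\le K\epsilon_k$. Put $r=\kappa_1t$, where the constant $\kappa_1$ is small enough that $r\le\epsilon_k/2$ and $K_2r\|y\|\le t|C|/4$. The point $x'$ of Lemma 3.1 then satisfies

$$t|C|/4\le|y^Tx'|\le2t|C|.$$

Call the iteration a *probe* if $g_k=g(A(x_k,r))$. This has conditional probability at least $p$, and the step then has length at least $\gamma\kappa_1t$. Write $g_k=g_A$ with $A\subset A(x_k,r)$. All $a\in A$ have $a^Tx'=h(x')$. Hence $x'$ lies in the range of $P_A$, and $P_Ay\ne0$.

If $P_A$ has rank one, then $\|x'\|=|y^Tx'|/\|P_Ay\|\le Kt$, so $f(x_k)\le Kt$. The probe decreases $f$ by at least $\beta\mu\gamma\kappa_1t$, and $f$ stays nonnegative. So the whole run has at most $K_3$ probes of rank one at each level, with $K_3$ independent of $\eta$.

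Fix $M$. We claim that the following holds for small enough $\eta$. If $k<k'\le k+M$ are critical at levels $t,t'$, then $t=t'$ and iteration $k$ is not a probe of rank at least two.

Indeed, summing over the steps taken between the two iterations,

$$\Big|tC-t'C+\sum_{k\le j<k'}t_j\,y^Td_j\Big|\le\eta(t+t').$$

Suppose that the claim fails along a sequence with $\eta\to0$. Pass to a subsequence on which the directions are fixed, and every ratio among $t,t',t_j$ is constant or tends to $0$ or $\infty$. Group together the terms whose ratios are constant. Starting from the largest group, we see that each group of order at least $\max\{t,t'\}$ must sum exactly to zero. One of these groups contains a nonzero multiple of $C$ if $t\ne t'$, and one contains the probe if $t=t'$. Either case contradicts (3.3).

Thus any $M$ consecutive iterations contain at most $K_3+1$ probes. By the strong law, the critical iterations have upper density at most $(K_3+1)/(pM)$. Take $M$ large and sum over the pairs $(y,C)$. □

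### 3.4. Convergence to Local Minimizers

**Proposition 3.1.** *Suppose that LIKQ holds and that the isolated stationary point $0$ is not a local minimizer. Suppose also that (A) the depth is at most two, or (B) $v$ is nonresonant. Then, for almost every $x_0$, the probability that $x_k\to0$ is zero.*

*Proof.* If $h(\zeta)<0$, Lemma 3.4 applies on both sides of the wall, with the vectors $u$ and $\zeta$. All small points of $\mathcal X$ then lie in $\mathcal E_1$, and Lemma 3.2 iii) gives the result. In case (A) we may therefore assume that $\rho$ is linear.

By Fubini's theorem it suffices to consider starting points $X_0+S\zeta$, with $S$ in a bounded interval. We use the same random offsets for all $S$.

*Constants.* Choose them in the following order.

1. Take $\lambda\in(0,1)$ with $K_1\sqrt\lambda\le\chi/32$.
2. In case (B), take $\eta$ from Lemma 3.8 with $\delta=\chi/(4\log(1/\lambda))$.
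3. Take $\delta_0>0$ so that, as $S$ ranges over an interval shorter than $\delta_0\epsilon$, the probability that some sample point meets a hyperplane of $\mathcal H$ is at most $\chi/(32K_1)$.
4. Take $N$ and $\kappa$ from Lemma 3.6 with $\delta=\delta_0/K_0$.
5. Take $\tau\in(0,1/2)$ small enough for the estimates below, and put $\lambda_0=\chi\tau/(16K_1)$.

Call an iteration *regular* if its state is near and neither $x_k$ nor $x_{k+1}$ lies in $\mathcal E_N$. By Lemma 3.4, $\rho>0$ at both points.

*A tree of intervals.* A node consists of an interval $I$, a vector $X$, numbers $\epsilon,\nu$ and a *discount* $Q>0$. It represents the states $(X+S\zeta,\epsilon,\nu)$ with $S\in I$. Its *weight* is $Q|I|^{1-\tau}$. The root represents the initial states and has $Q=1$.

The children of a node of depth $k$ depend on the offsets of iteration $k$. Each child is a subinterval, updated by one outcome of that iteration, and different children may overlap. We shall construct them so that every updated state is represented, and

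$$\text{expected total weight of the children}\le e^{\chi\tau/4}\times\text{weight of the parent}. \tag{3.4}$$

We use Hölder's inequality in the form

$$\sum_i\ell_i^{1-\tau}\le\Big(\sum_i\ell_i\Big)^{1-2\tau}\Big(\sum_i\sqrt{\ell_i}\Big)^{2\tau}. \tag{3.5}$$

To represent the irregular iterations, take all the intervals of Lemma 3.5 and multiply their discounts by $\lambda_0$. Their total weight, relative to the parent, is at most $\lambda_0K_1=\chi\tau/16$.

For the regular iterations, let $I'$ be the convex hull of those $S\in I$ whose state is near and whose point is outside $\mathcal E_N$. The corresponding segment lies in $\mathcal B(0,K_0\epsilon)\cap\{\rho>0\}$. We measure lengths relative to $|I'|$ and distinguish three cases. Discounts are unchanged unless stated otherwise.

*Case 1: $|I'|\ge\delta_0\epsilon$.* Delete the subinterval given by Lemma 3.6, and split the rest by Lemma 3.5. By (3.5), the relative weight is at most $(1-\kappa)^{1-2\tau}(2K_1)^{2\tau}$. This is at most $1$ for small $\tau$.

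*Case 2: $|I'|<\delta_0\epsilon$, and a sample point meets a hyperplane.* Split $I'$ by Lemma 3.5. The relative weight is at most $K_1^{2\tau}\le1+2\tau K_1$. By the choice of $\delta_0$, the excess over $1$ contributes at most $\chi\tau/16$ to the expectation.

*Case 3: $|I'|<\delta_0\epsilon$, and no sample point meets a hyperplane.* By Lemma 3.3 b), the current gradient is constant on $I'$. Hence so is $g$. If $g=0$, use $I'$ as the single child.

Otherwise let $d=d(g)$, and let $t^0>t^1>\cdots$ be the step sizes taken by the regular $S$. Put $S_j=-\rho(X+t^jd)$, so that the trial point with step $t^j$ has $\rho=S-S_j$. By Lemma 3.3 b), the slack of $t^j$ is the same for all $S\in I'$ with $S\ge S_j$. A regular $S$ therefore takes the first step $t^j$ for which $S>S_j$.

Let $S_-=\inf I'$, and let $T_j$ be the supremum of the regular $S$ that take $t^j$. The intervals

$$I_j=[\max\{S_j,S_-\},\,T_j]$$

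cover the regular $S$, and $T_{j+1}\le S_j$. The $S_j$ are among the cuts of Lemma 3.5, so the relative lengths $\ell_j$ satisfy $\sum_j\sqrt{\ell_j}\le K_1$.

In case (A), all but at most one $j$ have $S_j\ge S_-$. For these $j$, the new value of $\rho$ ranges over $(0,|I_j|]$. As $\rho$ is linear, $R=\rho/|\rho(d_*)|$. (Here $\rho(d_*)<0$, since otherwise all small points lie in $\mathcal E_1$.) So on a subinterval of length at least $\gamma\kappa_0|I_j|$, the new value of $R$ lies in a window. These new points belong to $\mathcal E_2$, and we delete that subinterval. For small $\tau$, the remaining pieces have relative weight at most

$$2^\tau(1-\gamma\kappa_0)^{1-\tau}\ell_j^{1-\tau}\le\lambda^\tau\ell_j^{1-\tau}.$$

By Hölder's inequality, the total is at most $(1+K_1\sqrt\lambda)^{2\tau}\le e^{\chi\tau/8}$.

In case (B), use the $I_j$ as children, with discounts multiplied by $q_j^\tau$. Here $q_j=\lambda$ if $t^j$ is $\eta$-borderline, and $q_j=1$ otherwise.

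Suppose that $t^j$ is not borderline and that $I_{j+1}$ exists. The slack is $2\Lambda\|\zeta\|$-Lipschitz in $S$. So $t^j$ still passes the test when $S$ is below $S_j$ by at most $\eta t^j/(2\Lambda\|\zeta\|)$, and no such $S$ is regular. Also $S_j-S_-\le Kt^j$, because $\rho(X+S_-\zeta)\ge0$. Therefore

$$T_{j+1}-S_-\le\omega\,(S_j-S_-)$$

for some $\omega\in(0,1)$ that depends on $\eta$ but not on $\tau$. Let $n_j$ be the number of steps among $t^0,\dots,t^{j-1}$ that are not borderline. Telescoping the quantities $\omega^{-n_j}(T_j-S_-)$ gives $\sum_j\ell_j\omega^{-n_j}\le1$. Hölder's inequality now yields

$$\sum_jq_j^\tau\ell_j^{1-\tau}\le\Big(\sum_j\sqrt{q_j\ell_j}\;\omega^{n_j\frac{1-2\tau}{2\tau}}\Big)^{2\tau}\le\Big(K_1\sqrt\lambda+\sum_{i\ge0}\omega^{i\frac{1-2\tau}{2\tau}}\Big)^{2\tau}.$$

The second inequality holds because distinct steps that are not borderline have distinct $n_j$. For small $\tau$ the last series is at most $1+\chi/32$, so the total is again at most $e^{\chi\tau/8}$.

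Adding all contributions gives at most $e^{\chi\tau/8}+\chi\tau/8\le e^{\chi\tau/4}$. This proves (3.4).

*The measure of the convergent runs.* Every run follows a branch of the tree, using a regular child at each regular iteration. On almost every run converging to $0$, the irregular iterations have density zero by Lemma 3.2. In case (B), the borderline steps have upper density below $\chi/(4\log(1/\lambda))$. So for all large $k$,

$$Q\ge e^{-\chi\tau k/2}\qquad\text{and}\qquad\|x_k\|\le e^{-\chi k}. \tag{3.6}$$

Within one node, the $S$ satisfying (3.6) have measure at most

$$\min\{|I|,Ke^{-\chi k}\}\le K|I|^{1-\tau}e^{-\chi\tau k}\le Ke^{-\chi\tau k/2}\,Q|I|^{1-\tau}.$$

Sum over the nodes of depth $k$, take expectations, and use (3.4). The event (3.6) then has measure $O(e^{-\chi\tau k/4})$ in the product of Lebesgue measure in $S$ and the law of the offsets. Hence the set on which it holds for all large $k$ is null. □

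**Theorem 3.1.** *Let $f$ have a representation (2.1) that satisfies LIKQ, and fix any parameters in Step 0 of Algorithm 2.1. Assume one of the following:*

*(A) the depth is at most two and $f$ has finitely many stationary points;*

*(B) $v$ lies outside the null sets of Lemmas 2.1 and 3.7.*

*Then, for almost every $x_0$, with probability one the algorithm requests gradients only at points of differentiability, and either $f(x_k)\to-\infty$ or $x_k$ converges R-linearly to a local minimizer of $f$.*

*In particular, for arbitrary $Z$, $L$ and $w$, the conclusion holds for almost every $c$ and, given $c$, almost every $v$.*

*Proof.* Differentiability holds for $x_0\in\mathcal X$. By Lemma 2.3, a run whose values are bounded below converges to one of finitely many stationary points. Proposition 3.1 excludes each of those that is not a local minimizer. Lemma 3.2 ii) gives the rate, and Lemma 2.1 gives the last assertion. □

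## 4. Nesterov's Chebyshev–Rosenbrock Function

Consider

$$f(x)=\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\big|x_{i+1}-2|x_i|+1\big|, \tag{4.1}$$

where subscripts now denote coordinates. By [10], this function has exactly $2^{n-1}$ stationary points, and its only local minimizer is $(1,\dots,1)$.

**Corollary 4.1.** *For every $n$, every choice of parameters in Step 0 and almost every starting point, Algorithm 2.1 applied to (4.1) converges R-linearly to $(1,\dots,1)$ with probability one.*

*Proof.* Take as the functions $z_i$ the quantities $x_1-1$, the coordinates $x_1,\dots,x_{n-1}$, and $y_i=x_{i+1}-2|x_i|+1$. This representation has depth at most two.

LIKQ for this function is known [8], and can be checked as follows. The row associated with $y_i$ is $e_{i+1}^T-2\operatorname{sign}(x_i)e_i^T$. A dependence among the active rows would require $y_i=\dots=y_{j-1}=0$ for some $i<j$ with $x_i\in\{0,1\}$ and $x_j=0$. This is impossible, since $t\mapsto2|t|-1$ maps $\{0,\pm1\}$ into $\{\pm1\}$. So Theorem 3.1 (A) applies. □

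This is consistent with the experiments in [10]. The probabilities of escape used in Lemma 3.2 can be extremely small, and an implementation stops after finitely many reductions of the radius.

## 5. Conclusion

For piecewise affine functions under the assumptions of Theorem 3.1, gradient sampling delivers more than Clarke stationarity. From almost every starting point, its limit is almost surely a local minimizer. No differentiability test, perturbation or relaxed line search is needed for this. In particular, the nonminimizing stationary points of Nesterov's function attract at most a null set of starting points.

The result is asymptotic and assumes exact arithmetic. It gives no useful bound on the time spent near a nonminimizing point. The proof also depends on the exact translation property in Lemma 3.3 b). We do not know whether the conclusion persists without LIKQ, for functions with nonlinear pieces, or for the variable metrics allowed in [11].
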